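# Locating a planar region of free shape among convex demand sets: tractability under a perimeter bound, NP-hardness under an area bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the location in the plane of a convex region whose position and shape are both free. The existing facilities are compact convex sets, and the objective is a monotone norm of the infimal distances to them. Under a bound on the perimeter we show that the problem is convex, and we characterize all optimal regions by means of a polygon of forces. Given evaluation oracles and bounds on the data, the problem is solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. For convex polygons with $n$ vertices in total, a region of least perimeter meeting all of them is found on a real RAM exactly in $O(n^4\log^3 n)$ time, and within a factor $1+\varepsilon$ in expected time $n\log^{O(1)}(n/\varepsilon)$. In contrast, finding a convex region of least area meeting all demand sets is (weakly) NP-hard, even for pairwise disjoint segments and points.

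**Keywords:** Location theory, extensive facilities, convex analysis, intersecting polygons, computational complexity.

## 1 Introduction

In a single facility location problem one places a new facility so as to minimize a function of its distances to the existing ones. Nickel, Puerto and Rodríguez-Chía [NPR00] allowed the existing facilities to be convex sets and described the set of all optimal points. They also observed that a new facility of prescribed shape, which may only be translated, reduces to the same model.

This suggests a further question: why should the shape be prescribed? The planner of a fenced logistics zone, or of a service area enclosed by a ring road, has a budget for its size and must decide its form. A change of demand sets no longer reduces the problem to the location of one point. Moreover, one has to choose how size is measured. The two natural measures are perimeter and area, and we shall see that they lead to problems of different complexity.

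Lemenant and Mainini [LM12] studied qualitative properties of optimal convex regions for a continuous demand. Algorithmic work has concentrated on the case where all distances must be zero, known as the *smallest convex intersecting polygon* problem. Rappaport [Rap95] considered the perimeter version for segments. Dumitrescu and Jiang [DJ12] gave an approximation scheme for convex polygons and proved NP-hardness for nonconvex ones. Löffler and van Kreveld [LK10] solved both versions for special shapes, such as axis-parallel squares.

The closest work is that of Antoniadis, de Berg, Kisfaludi-Bak and Skarlatos [ABKS25], whose bounds we quote from the arXiv version. For the perimeter they obtain a $(1+\varepsilon)$-approximation for convex polygons in $O(n^{2.373}/\varepsilon+n/\varepsilon^8)$ time, and an exact $O(n^9\log n)$ algorithm for segments and rays. Their exact method needs the order in which the sets are visited, which they establish only in that case. For the area they give a fully polynomial approximation scheme. Kisfaludi-Bak, Naranjo and Odak [KNO26] recently gave approximation schemes in every fixed dimension, together with lower bounds that use nonconvex sets. To our knowledge, the exact complexity of both versions has remained open for convex polygons.

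The aim of this paper is to settle these two questions and to treat the general location problem behind them. We prove the following.

1. Under a perimeter bound, the location problem is convex for arbitrary norms, compact convex demand sets and monotone norm objectives. One polygon of forces describes all optimal regions (Theorem 3.1). Under the usual oracle assumptions, the problem can be solved in time polynomial in the input size and the number of digits required (Theorem 3.2).
2. For convex polygons with $n$ vertices in total, a minimum-perimeter intersecting polygon is computed on a real RAM exactly in $O(n^4\log^3n)$ time (Theorem 5.1), and within $1+\varepsilon$ in expected time $n\log^{O(1)}(n/\varepsilon)$ (Theorem 5.2).
3. The minimum-area convex intersecting polygon problem is NP-hard, already for pairwise disjoint segments and points (Theorem 6.1).

The paper is organized as follows. Section 2 collects the tools, and Section 3 characterizes the optimal regions. Section 4 turns the intersecting polygon problem into a tour with a known order, which leads to the algorithms of Section 5. Section 6 deals with the area, and Section 7 contains some concluding remarks.

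## 2 Basic tools and notation

We write $|\cdot|$ for the Euclidean norm, $D$ for its unit disc and $co$ for the convex hull. A *region* is a nonempty compact convex set $K\subset\mathbb R^2$. Its support function is $\sigma_K(p)=\max_{x\in K}\langle p,x\rangle$, and $K(p)$ is the face on which this maximum is attained. Points and segments count as polygons, with no sides and two sides respectively.

The following facts are standard (see [Sch14]). The perimeter is given by Cauchy's formula

$$\operatorname{per}(K)=\int_{|u|=1}\sigma_K(u)\,du. \tag{1}$$

A closed curve is at least as long as the perimeter of its convex hull. Hence, under a perimeter bound, nothing is lost by requiring the facility to be convex.

Each region has a *length measure* $S_K$ on the unit circle. It has total mass $\operatorname{per}(K)$ and determines $K$ up to translation. For a polygon, it places the length of each side at the outer normal of that side. The symmetry of the mixed area states that

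$$\int\sigma_K\,dS_Q=\int\sigma_Q\,dS_K. \tag{2}$$

The demand sets are regions $A_1,\dots,A_M$. Each has its own norm $\gamma_i$, with dual norm $\gamma_i^\circ$. Put

$$\mu_i(p)=\min_{a\in A_i}\langle p,a\rangle,\qquad d_i(K,A_i)=\min\{\gamma_i(a-x):a\in A_i,\ x\in K\}.$$

By the minimax theorem,

$$d_i(K,A_i)=\max\{\mu_i(p)-\sigma_K(p):\gamma_i^\circ(p)\le1\}. \tag{3}$$

Finally, $\Phi$ is a monotone norm on $\mathbb R^M$, that is, $\Phi(y)\le\Phi(z)$ whenever $|y_i|\le|z_i|$ for all $i$. Its dual $\Phi^\circ$ is also monotone [BSW61].

Section 5 uses the real RAM with square roots and the next two results. The complexity statements of Sections 3 and 6 refer to the bit model.

**Theorem 2.1** (Dror, Efrat, Lubiw and Mitchell [DELM03]) *Let $k$ convex polygons, possibly intersecting, have $n$ vertices in total. A shortest path between two given points that visits the polygons in a given order can be computed in $O(nk^2\log n)$ time.*

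**Theorem 2.2** (Dong, Lee and Ye [DLY21, Theorem 1.3]) *Consider $\min\{c^\top x:Ax=b,\ x\in\prod_iK_i\}$ in $n$ variables. Suppose that $A$ has full row rank and that each $K_i$ is a convex set in $O(1)$ variables with a constant-time membership test. Join two rows of $A$ if they involve a common block, and let a tree decomposition of this graph of width $O(1)$ be given. Suppose that $\prod_iK_i$ has diameter $R$ and contains the ball of radius $r$ around a known feasible point. Then, for $0<\varepsilon\le1/2$, a feasible point with value within $\varepsilon|c|R$ of the optimum can be found in expected time $n\log^{O(1)}(nR/(r\varepsilon))$.*

## 3 Geometrical characterization of optimal regions

Given $P\ge0$, we consider the problem

$$F^*=\min\{F(K):\operatorname{per}(K)\le P\},\qquad F(K)=\Phi\big(d_1(K,A_1),\dots,d_M(K,A_M)\big). \tag{4}$$

For $P=0$ this is the planar problem of [NPR00]. For $x=(x_1,\dots,x_M)\in(\mathbb R^2)^M$ let

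$$\ell(x)=\operatorname{per}(co\{x_1,\dots,x_M\}),\qquad G(x)=\Phi\big(d_1(x_1,A_1),\dots,d_M(x_M,A_M)\big).$$

**Lemma 3.1** *The functions $\ell$ and $G$ are convex, and $F^*=\min\{G(x):\ell(x)\le P\}$. The minimum is attained, and the convex hull of the points of any minimizer solves (4).*

**Proof:** By (1), $\ell(x)=\int\max_i\langle u,x_i\rangle\,du$, which is convex. The function $G$ is a monotone norm of nonnegative convex functions, so it is convex. It is also coercive, so the minimum exists.

If $K$ is feasible, choose $x_i\in K$ closest to $A_i$. Then $\ell(x)\le P$ and $G(x)=F(K)$. Conversely, $F(co\{x_1,\dots,x_M\})\le G(x)$. □

The convexity of the perimeter of a hull under translations of its parts is known (see for instance [AC12]). We now identify the dual of this convex program.

**Definition 3.1** *A system of forces $f=(f_1,\dots,f_M)\in(\mathbb R^2)^M$ is balanced if $\sum_if_i=0$. In that case, rotate the nonzero $f_i$ counterclockwise by a right angle and join them in angular order. The resulting convex polygon, translated so that its smallest enclosing disc is centred at the origin, is the force polygon $Q(f)$. We denote the radius of that disc by $R(f)$, with $R(0)=0$. For $f\ne0$ we put*

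$$U(f)=\{u:|u|=1,\ R(f)u\text{ is a vertex of }Q(f)\}.$$

**Lemma 3.2** *Let $f\ne0$ be balanced. Every region $K$ satisfies*

$$\sum_i\sigma_K(f_i)\le R(f)\operatorname{per}(K).$$

*Equality holds iff $K$ is a polygon whose sides have their outer normals in $U(f)$. Such polygons exist with any given perimeter.*

**Proof:** The measure $S_{Q(f)}$ is the sum of masses $|f_i|$ placed at $f_i/|f_i|$. By (2),

$$\sum_i\sigma_K(f_i)=\int\sigma_{Q(f)}\,dS_K.$$

On the unit circle $\sigma_{Q(f)}\le R(f)$, with equality exactly on the finite set $U(f)$. This proves the inequality and the equality condition.

Since the enclosing disc is smallest, $0\in co\,U(f)$. Thus two or three vectors of $U(f)$ have a vanishing positive combination. They are the outer normals of a segment or a triangle, which can be scaled to any perimeter. □

Consider the compact convex set

$$\mathcal F=\{f:\Phi^\circ(\gamma_1^\circ(f_1),\dots,\gamma_M^\circ(f_M))\le1\},$$

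and for $f_i\ne0$ let

$$C_i(f_i)=\{x:\mu_i(f_i)-\langle f_i,x\rangle=\gamma_i^\circ(f_i)\,d_i(x,A_i)\}.$$

The sets $C_i(f_i)$ are the domains of linearity whose intersections form the generalized elementary convex sets of [NPR00].

**Theorem 3.1**

1. *The optimal value of (4) is*
$$F^*=\max\Big\{\sum_i\mu_i(f_i)-P\,R(f):f\in\mathcal F\text{ balanced}\Big\}. \tag{5}$$

2. *Let $f$ be any maximizer in (5). A region $K$ with $\operatorname{per}(K)\le P$ is optimal iff*

   *(a) $\sum_i\gamma_i^\circ(f_i)\,d_i(K,A_i)=F(K)$;*

   *(b) the face $K(f_i)$ meets $C_i(f_i)$ whenever $f_i\neq0$;*

   *(c) if $f\ne0$, then $K$ is a polygon of perimeter $P$ whose sides have their outer normals in $U(f)$.*

3. *If a feasible $K$ and a balanced $f\in\mathcal F$ satisfy (a)–(c), then both are optimal.*

**Proof:** By (3) and the monotonicity of $\Phi^\circ$,

$$G(x)=\max_{f\in\mathcal F}\sum_i\big(\mu_i(f_i)-\langle f_i,x_i\rangle\big).$$

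The sum is continuous, concave in $f$ and affine in $x$, and the set $\{\ell\le P\}$ is convex. By Lemma 3.1 and Sion's minimax theorem [Sio58],

$$F^*=\max_{f\in\mathcal F}\Big(\sum_i\mu_i(f_i)-\sup_{\ell(x)\le P}\sum_i\langle f_i,x_i\rangle\Big).$$

If $f$ is not balanced, translating all the $x_i$ together shows that the supremum is infinite. If $f$ is balanced, the supremum is $PR(f)$ by Lemma 3.2. This proves (5).

Now let $K$ be feasible, let $f\in\mathcal F$ be balanced, and put $\lambda_i=\gamma_i^\circ(f_i)$. Then

$$F(K)\ge\sum_i\lambda_id_i(K,A_i)\ge\sum_i\big(\mu_i(f_i)-\sigma_K(f_i)\big)\ge\sum_i\mu_i(f_i)-PR(f).$$

By (5), $K$ and $f$ are both optimal iff all three inequalities are equalities. Equality in the first is (a). Equality in the third is (c), by Lemma 3.2.

The second inequality holds term by term, by (3). Suppose its $i$-th term is an equality, and let $x\in K$ be closest to $A_i$. Then

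$$\mu_i(f_i)-\sigma_K(f_i)\le\mu_i(f_i)-\langle f_i,x\rangle\le\lambda_id_i(x,A_i)=\lambda_id_i(K,A_i)$$

consists of equalities, so $x\in K(f_i)\cap C_i(f_i)$. Conversely, a point $x$ of this intersection gives $\mu_i(f_i)-\sigma_K(f_i)=\lambda_id_i(x,A_i)\ge\lambda_id_i(K,A_i)$. Hence equality in the second inequality is (b). □

**Remark 3.1** For $P=0$ the theorem only requires the polygon of forces to close, and we recover the planar case of [NPR00, Theorem 3.2]. For $P>0$ the form of that polygon matters. Its circumradius is a marginal value of the perimeter, and its contacts with the circumcircle give the directions of the sides of every optimal region.

**Example 3.1** Take the Euclidean Weber problem with unit weights and demand points $(\pm1,0)$, $(0,\pm1)$, and let $P\le4\sqrt2$. Let $f_i$ be the $i$-th demand point. Then $Q(f)$ is a unit square, $R(f)=1/\sqrt2$, and $U(f)$ consists of the four diagonal directions. Conditions (a)–(c) hold only for the square of perimeter $P$ with its vertices on the four half-axes. This square is the unique optimal region, and $F^*=4-P/\sqrt2$.

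**Theorem 3.2** *Suppose that $\Phi$ and the functions $d_i(\cdot,A_i)$ can be evaluated at rational points in time polynomial in the size of the point and the number of digits required. Let $\beta\ge1$ be a given integer such that*

$$A_i\subset2^\beta D,\qquad 2^{-\beta}|\cdot|\le\gamma_i\le2^\beta|\cdot|,\qquad 2^{-\beta}\|\cdot\|_\infty\le\Phi\le2^\beta\|\cdot\|_\infty.$$

*For rational $P\ge 0$ and $0<\varepsilon<1$, a polygon $K$ with $\operatorname{per}(K)\le P$ and $F(K)\le F^*+\varepsilon$ can be computed in time polynomial in $M$, $\beta$, the size of $P$ and $\log(1/\varepsilon)$.*

**Proof:** The function $G$ is $4^\beta$-Lipschitz for the norm $\max_i|x_i|$, and $G(0)\le8^\beta$. Hence a minimizer $x^*$ in Lemma 3.1 satisfies $|x_i^*|\le2^{5\beta+1}$. We may assume that $\varepsilon$ is a power of two. Put $\delta=\varepsilon/(2\cdot4^\beta)$ and

$$X=\{x:\ell(x)\le P+\delta,\ |x_i|\le2^{5\beta+2}\text{ for all }i\}.$$

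Since $\ell$ is $2\pi$-Lipschitz, this convex body contains the balls of radius $\delta/7$ around $0$ and around $x^*$. A convex hull computation evaluates $\ell$ to any precision, so $X$ has a weak membership oracle.

The ellipsoid method [GLS88, Theorem 4.3.13] therefore finds, in polynomial time, a point $y$ within $\delta/7$ of $X$ with $G(y)\le G(x^*)+\delta/7$. In particular $\ell(y)\le P+2\delta$. Contract the points $y_i$ towards $y_1$ by the factor $P/(P+2\delta)$. Each point moves by at most $\delta$, and the hull $K$ of the new points has perimeter at most $P$. Finally, $F(K)\le F^*+\delta/7+4^\beta\delta\le F^*+\varepsilon$. □

## 4 Relationship with intersecting polygons and shortest tours

From now on the $A_i$ are convex polygons with $n$ vertices in total. Let $P^*$ be the least perimeter of a region meeting all of them, that is, the least $P$ for which $F^*=0$. This problem also contains the decision version of the minimax problem with polygonal unit balls $B_i$. Indeed, $\max_iw_id_i(K,A_i)\le r$ iff $K$ meets every polygon $A_i+(r/w_i)B_i$.

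The order in which an optimal boundary visits the polygons is unknown, and some of them may lie in its interior. We avoid this difficulty by ordering directions instead of sets. This extends the angular order used for tours of lines [Jon02] and for segments [ABKS25].

Put $g=\max_i\mu_i$. By (3),

$$K\text{ meets every }A_i\iff\sigma_K\ge g. \tag{6}$$

The function $g$ is continuous and positively homogeneous. Over each side of the square $[-1,1]^2$, its graph is the upper envelope of $O(n)$ segments. Such an envelope has $O(n\alpha(n))$ pieces, where $\alpha$ is the inverse Ackermann function [HS86], and it is computed in $O(n\log n)$ time [Her89].

We thus obtain $N=O(n\alpha(n))$ unit vectors $u_1,\dots,u_N$ in counterclockwise order, with consecutive angles at most $\pi/2$. We also obtain vertices $v_1,\dots,v_N$ of the demand sets such that

$$g(u)=\langle u,v_j\rangle\qquad\text{for }u\in cone(u_j,u_{j+1}).$$

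Indices are taken modulo $N$.

**Definition 4.1** *The $j$-th wedge is*

$$W_j=\{x:\langle u_j,x\rangle\ge g(u_j),\ \langle u_{j+1},x\rangle\ge g(u_{j+1})\}.$$

*A tour is a cyclic sequence $b_1,\dots,b_N$ with $b_j\in W_j$. Its length is $\sum_j|b_{j+1}-b_j|$.*

**Theorem 4.1** *The convex hull of any tour meets every $A_i$, and its perimeter is at most the length of the tour. The shortest tours have length $P^*$.*

**Proof:** Let $K$ be the hull of a tour. For $u\in cone(u_j,u_{j+1})$ we have $\sigma_K(u)\ge\langle u,b_j\rangle\ge\langle u,v_j\rangle=g(u)$. The first statement follows from (6) and the bound on closed curves recalled in Section 2.

Conversely, let $K$ meet every $A_i$. The function $\langle w,x-v_j\rangle$ has a saddle point $(w_j,b_j)$ on $[u_j,u_{j+1}]\times K$:

$$\langle w_j,x-v_j\rangle\le\langle w_j,b_j-v_j\rangle\le\langle w,b_j-v_j\rangle\qquad\text{for all }x\in K,\ w\in[u_j,u_{j+1}].$$

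The first inequality says that $b_j\in K(w_j)$. The middle term therefore equals $\sigma_K(w_j)-g(w_j)$, which is nonnegative by (6). The second inequality now gives $b_j\in W_j$.

If $w_j=u_{j+1}$, move $b_j$ to the clockwise end of the face $K(u_{j+1})$. This preserves $\langle u_{j+1},b_j\rangle$ and does not decrease $\langle u_j,b_j\rangle$, so $b_j$ stays in $W_j$. Likewise, if $w_j=u_j$, move $b_j$ to the counterclockwise end of $K(u_j)$.

The directions of $w_1,\dots,w_N$ go once around the circle. Two of them coincide only if $w_j=w_{j+1}=u_{j+1}$, and then $b_j$ is the first and $b_{j+1}$ the last point of the common face. Hence $b_1,\dots,b_N$ appear in this order on the boundary of $K$. They form a tour of length at most $\operatorname{per}(K)$. □

## 5 The polygonal case: algorithms

### 5.1 An exact algorithm

Theorem 2.1 needs a starting point. We find a small set of candidates by going around twice. Doubling and sliding a closed path is a familiar device for billiards and closed tours (cf. [DELM03]). We prove the precise form that we need.

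A *double tour* is a cyclic sequence $b_1,\dots,b_{2N}$ with $b_j\in W_j$. The midpoints $(b_j+b_{j+N})/2$ form a tour of at most half its length. Hence the shortest double tours have length $2P^*$.

Choose $c>0$ with $A_i\subset cD$ for all $i$. Then $P^*\le2\pi c$. The hull of a shortest double tour meets $A_1$ and has diameter at most $P^*$, so it lies in the square $\Sigma=[-8c,8c]^2$.

A *crossing* is a point lying on two distinct lines of the form $\langle u_j,x\rangle=g(u_j)$. A double tour is *pinned* if some $b_j$ is a crossing and lies on the boundary of $W_j$.

**Lemma 5.1** *If $P^*>0$, some shortest double tour is pinned.*

**Proof:** Assume that none is pinned, and consider any shortest double tour. A *stop* is a maximal run of equal consecutive points. It is a *turn* if the unit directions $t$ and $t'$ of the incoming and outgoing steps differ. The turns divide the double tour into straight *sides*. All wedge inequalities that are tight at a stop have the same boundary line, since otherwise the double tour would be pinned. If there is such a line, we call it the line of the stop.

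Displacing a turn by $z$ changes the length by $\langle t-t',z\rangle$ to first order. By optimality, the turn has a line $L$, and $t-t'\perp L$. The components of $t$ and $t'$ normal to $L$ are thus opposite and nonzero. So $L$ is parallel to neither adjacent side, and

$$\det(t,z)=-\det(t',z)\qquad\text{for }z\parallel L. \tag{7}$$

The line of a stop inside a side is not parallel to that side either. Otherwise it would pass through the next turn, and the double tour would be pinned there.

A shortest tour traversed twice has an even number of turns. Among the shortest double tours with an even number of turns, choose one that maximizes the number of tight inequalities plus the number of indices with $b_j=b_{j+1}$. Give its sides the signs $+1$ and $-1$ alternately. Assign to each stop a velocity $z$ such that:

- $z$ is parallel to the line of the stop, if it has one;
- for each side to which the stop belongs, with direction $t$, the number $\det(t,z)$ is the sign of that side.

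This is possible by the preceding paragraph, using (7) at the turns.

Move all stops with these velocities. Tight inequalities stay tight. The velocities of two stops on the same side differ by a multiple of its direction, so all nonzero steps keep their directions. For small positive and negative times we obtain double tours whose length is an affine function of time. By optimality this function is constant.

Continue the motion until a further inequality becomes tight or a nonzero step vanishes. This happens in finite time, because the velocities are nonzero and shortest double tours lie in $\Sigma$. No side has collapsed at that moment. Indeed, the turns at its ends move on distinct lines, so a collapse would give a pinned shortest double tour. The number of turns is therefore unchanged, which contradicts the maximality of our choice. □

For $s\in W_j$, let $\varphi_j(s)$ be the length of a shortest path that starts at $s$, visits $W_{j+1}\cap\Sigma,\dots,W_{j+2N-1}\cap\Sigma$ in order, and returns to $s$. The function $\varphi_j$ is convex, being a partial minimum of a convex function over a convex set.

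**ALGORITHM 5.1**

*Input:* Convex polygons $A_1,\dots,A_M$.

- STEP 1. Compute the wedges. If they have a common point, return it.
- STEP 2. For each $j$ and each of the two boundary rays of $W_j$, sort the crossings on the ray. Find one that minimizes $\varphi_j$ by binary search, evaluating $\varphi_j$ with Theorem 2.1.
- STEP 3. Let $b_1,\dots,b_{2N}$ be the shortest double tour found.

*Output:* $co\{(b_j+b_{j+N})/2:1\le j\le N\}$.

**Theorem 5.1** *Given convex polygons with $n$ vertices in total, Algorithm 5.1 computes a region of least perimeter meeting all of them in $O(n^4\log^3n)$ time on a real RAM.*

**Proof:** If the wedges have no common point, then $P^*>0$. Every value $\varphi_j(s)$ is the length of a double tour, and by Lemma 5.1 one of the candidates has value $2P^*$. By convexity, comparing the values at two consecutive crossings shows on which side a best crossing lies. If the two values are equal, both crossings are best. The output is therefore optimal, by Theorem 4.1.

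There are $2N$ rays with at most $N$ crossings each. Thus $O(N\log N)$ evaluations are made, each in $O(N^3\log N)$ time. Since $N=O(n\alpha(n))$, the bound follows. □

### 5.2 High precision in nearly linear time

The tour problem couples only consecutive points, which suggests applying Theorem 2.2. However, $P^*$ may be arbitrarily small compared with the set of possible positions of the tour. To obtain a relative error, we separate the position of the tour from its shape.

**Theorem 5.2** *Given convex polygons with $n$ vertices in total and $0<\varepsilon\le1/2$, a region of perimeter at most $(1+\varepsilon)P^*$ meeting all of them can be computed in expected time $n\log^{O(1)}(n/\varepsilon)$ on a real RAM.*

**Proof:** Let $\rho$ be the least number for which some point $\hat x$ satisfies $\langle u_j,\hat x\rangle\ge g(u_j)-\rho$ for all $j$. This linear program in three variables is solved in $O(N)$ time [Meg84]. If $\rho\le0$, return $\hat x$. Otherwise scale the data so that $\rho=1$.

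Let $\bar u_j$ be the unit bisector of $u_j$ and $u_{j+1}$. Its scalar product with each of them is at least $1/\sqrt2$. The points $\hat x+\sqrt2\,\bar u_j$ therefore form a tour, and $P^*\le2\pi\sqrt2<9$. On the other hand, every point $x$ of a shortest tour satisfies $\langle u_j,x\rangle\ge g(u_j)-P^*/2$ for all $j$. Hence $P^*\ge2$, and every shortest tour lies in the bounded polygon

$$Z=\{x:h_j(x)\ge0\text{ for all }j\},\qquad h_j(x)=\langle u_j,x\rangle-g(u_j)+5.$$

In $O(N\log N)$ time we compute $Z$, its centroid $x^\circ$, its bounding box $\bar Z$ and the numbers $\omega_j=\max_Zh_j$. We use the classical fact that an affine function $h\ge0$ on a planar convex body is, at the centroid, at least one third of its maximum.

Consider the problem of minimizing $\sum_j\lambda_j$ over the blocks

$$x_j\in\bar Z,\qquad|y_j|\le10,\qquad|z_j|\le\lambda_j\le22,\qquad0\le s_{jk}\le2\omega_k+5\quad(k=j,j+1),$$

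subject to

$$x_j=x_{j+1}\ \ (j<N),\qquad z_j=y_{j+1}-y_j,\qquad s_{jk}=h_k(x_j)+\langle u_k,y_j\rangle-5.$$

A feasible solution gives the tour $b_j=x_j+y_j$, of length at most $\sum_j\lambda_j$. A shortest tour gives a feasible solution of the same value, with $x_j=b_1$ and $y_j=b_j-b_1$. The optimal value is thus $P^*$.

The equations are independent. Indeed, each equation of the last two kinds has a variable of its own, and those of the first kind form a path. Group the equations by the index $j$. Each group has constant size, and only cyclically consecutive groups share a block. The bags made of the groups $j$, $j+1$ and $N$ form a tree decomposition of constant width.

Rescale $\bar Z$ to a unit square and the range of each $s_{jk}$ to a unit interval. The product of the blocks then has diameter $O(\sqrt N)$. Take $x_j=x^\circ$, $y_j=9\bar u_j$ and $\lambda_j=20$. The equations give $|z_j|\le18$ and, before rescaling,

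$$\omega_k/3+1\le s_{jk}\le\omega_k+4.$$

So this point is feasible, and after rescaling the ball of radius $1/6$ around it lies in the product of the blocks.

The cost vector has norm $\sqrt N$. Theorem 2.2, with accuracy a small constant times $\varepsilon/N$, returns a tour of length at most $P^*+\varepsilon\le(1+\varepsilon)P^*$ within the stated time. We output its convex hull. □

**Corollary 5.1** *Theorems 5.1 and 5.2 also hold for possibly unbounded convex polyhedra in the plane, of total complexity $n$. If all the sets are unbounded (for instance lines, rays or halfplanes), the same bounds hold for finding a shortest closed curve that meets all of them.*

**Proof:** Suppose first that the sets have a common recession direction $e$. Project them onto a line perpendicular to $e$, and let $J$ be a shortest interval meeting all the projections. Any region meeting all the sets has perimeter at least twice the length of $J$. A translate of $J$ far enough in the direction $e$ attains this bound.

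Otherwise, let $[-c,c]^2$ contain a point of each set. Every region of perimeter at most $8c$ meeting all the sets lies in $\bigcap_i(A_i+[-4c,4c]^2)$. This intersection is bounded and is computed in $O(n\log n)$ time. Clipping the sets to its bounding box reduces the problem to the bounded case.

Finally, an unbounded convex set that meets $K$ meets its boundary, and every closed curve is at least as long as the perimeter of its hull. This proves the last statement. □

## 6 Area as the measure of size

Lemma 3.1 has no analogue for the area. We construct a family of nine sets with two optimal shapes of equal area. Each shape transmits a small displacement from one of its ends to the other, and one of the two adds a prescribed amount to it. A chain of such families will encode SUBSET SUM.

We write $[K]$ for twice the area of $K$. A prime denotes the reflection $(x,y)\mapsto(y,x)$. We also use the coordinates $X=x-y$ and $Y=x+y$. The data of the construction are the following.

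| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $p_k$ | $(5,25)$ | $(3,19)$ | $(0,5)$ | $(10,0)$ | $(25,5)$ |
| $e_k$ | $(-1,-2)$ | $(-\frac9{10},-\frac{37}{10})$ | $(0,-\frac12)$ | $(4,0)$ | $(2,1)$ |
| $q_k$ | $(4,22)$ | $(\frac32,12)$ | $(2,4)$ | $(22,4)$ | |
| $\pi_k$ | $\frac12$ | $\frac12$ | $\frac15$ | $\frac45$ | |

The points $p_0,\dots,p_4$ are the vertices of a convex pentagon $\Pi$ in counterclockwise order, and $[\Pi]=635$. Moreover, $q_k=(1-\pi_k)p_k+\pi_kp_{k+1}$.

Throughout this section $\eta>0$ is below a small absolute constant, and all constants in $O(\cdot)$ are absolute.

**Definition 6.1** *For $300|\delta|\le\eta/5$, the family $\mathcal G(\delta)$ consists of the four points*

$$q_0,\qquad q_3=q_0',\qquad q_1-(0,75\delta),\qquad q_1',$$

*and the five segments*

$$S_1=p_1+[-\eta,\eta]e_1,\quad S_1',\quad S_2=\{0\}\times[5-\eta,10+\eta],\quad S_2',\quad S_3=[\,q_2-(0,8\delta),\ q_2'\,].$$

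*For $|t_0|,|t_4|\le\eta/5$, a cap is the convex hull of $p_0+t_0e_0$, $p_4+t_4e_4$ and one point from each of these nine sets.*

**Lemma 6.1** *Put $T=t_4-t_0$.*

1. *Every cap $K$ satisfies*
$$[K]\ge635+\tfrac{235}4T+\tfrac14\min\{|T|,\,|T-280\delta|\}-O(\eta^2).$$
2. *If $T=0$ or $T=280\delta$, some cap satisfies $[K]\le635+\frac{235}4T+O(\eta^2)$.*

**Proof:** 1. If $[K]>635+24\eta$ there is nothing to prove, so assume the contrary. Write the points chosen in $S_2$, $S_3$ and $S_2'$ as $(0,r_1)$, $(\xi,6-\xi)+O(\eta)$ and $(r_2,0)$, where $2\le\xi\le4$.

Consider the heptagon through $p_0+t_0e_0$, the points chosen in $S_1,S_2,S_3,S_2',S_1'$, and $p_4+t_4e_4$. The coordinate $X$ increases along this chain, and the chain stays on one side of the closing edge. So the heptagon is simple, and it is contained in $K$. The shoelace formula gives

$$[K]\ge640+(3-\xi)(r_1-r_2)-O(\eta).$$

Here $|3-\xi|\le1$ and $5-\eta\le r_1,r_2\le10+\eta$. It follows that $(\xi,r_1,r_2)$ is within $O(\eta)$ of $(2,5,10)$ or of $(4,10,5)$.

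Consider the first case. The points chosen in $S_1,S_2,S_2'$ are $p_k+t_ke_k$ for $k=1,2,3$, with $t_k=O(\eta)$. The point chosen in $S_3$ is

$$q_2-(0,8\delta)+s(2,-2)+O(\eta^2),\qquad 0\le s=O(\eta).$$

Let $\Pi(t)$ be the convex pentagon with vertices $p_k+t_ke_k$. The first-order coefficient of $t_k$ in $[\Pi(t)]$ is $\det(e_k,p_{k+1}-p_{k-1})$, with indices modulo 5. Hence

$$[\Pi(t)]=635-58t_0-\tfrac12t_1+\tfrac72t_2+55t_4+O(\eta^2).$$

Let $\tilde q_k$ be the chosen point near $q_k$. Let $\Delta_k$ be twice the signed area of the triangle formed by $\tilde q_k$ and the $k$-th side of $\Pi(t)$, counted as positive if $\tilde q_k$ is outside. Up to $O(\eta^2)$,

$$\Delta_k=\det\big(\tilde q_k-q_k-(1-\pi_k)t_ke_k-\pi_kt_{k+1}e_{k+1},\ p_{k+1}-p_k\big).$$

With the same error this gives

$$\begin{aligned}\Delta_0&=t_1-t_0, & \Delta_1&=\tfrac34(t_2-t_1)-225\delta,\\ \Delta_2&=4(t_3-t_2)+80\delta+10s,\qquad & \Delta_3&=4(t_4-t_3).\end{aligned}$$

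Put $(\theta_0,\theta_1,\theta_2,\theta_3)=(\frac34,\frac13,\frac{15}{16},\frac{15}{16})$. Substitution yields the two identities

$$[\Pi(t)]+\sum_k\theta_k\Delta_k=635+\tfrac{235}4T+\tfrac{75}8s+O(\eta^2), \tag{8}$$

$$\Delta_0+\tfrac43\Delta_1+\tfrac14\Delta_2+\tfrac14\Delta_3-\tfrac52s=T-280\delta+O(\eta^2). \tag{9}$$

The outer triangles are thin and stand on different sides of $\Pi(t)$, so their interiors are disjoint. Therefore $[K]\ge[\Pi(t)]+\sum_k\max\{\Delta_k,0\}$. Since

$$\max\{\Delta,0\}\ge\theta\Delta+\min\{\theta,1-\theta\}|\Delta|,$$

identity (8) gives

$$[K]\ge635+\tfrac{235}4T+\tfrac{75}8s+\tfrac14\Big(|\Delta_0|+\tfrac43|\Delta_1|+\tfrac14|\Delta_2|+\tfrac14|\Delta_3|\Big)-O(\eta^2).$$

By (9) and $s\ge0$, the right-hand side is at least $635+\frac{235}4T+\frac14|T-280\delta|-O(\eta^2)$.

In the second case, reflect the configuration. Since $p_0'=p_4$ and $e_0'=-e_4$, the pair $(t_0,t_4)$ becomes $(-t_4,-t_0)$, and $T$ is unchanged. The unperturbed points $q_1'$ and $q_2'$ become $q_1$ and $q_2$. The same computation therefore applies with $\delta=0$, and gives the bound with $|T|$.

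2. Let $T=280\delta$. Choose $t_1=t_0$, $t_2=t_0+300\delta$, $t_3=t_4$ and $s=0$. The corresponding points belong to their segments, and all $\Delta_k$ are $O(\eta^2)$.

It remains to deal with $q_1'$ and $S_1'$. The point $q_1'$ is interior to $\Pi$, and hence to $\Pi(t)$. The point $p_1'$ is in the relative interior of the side $[p_3,p_4]$, which lies on the line $x-3y=10$. On the corresponding side of $\Pi(t)$ we have $x-3y\ge10-4\eta/5$. The endpoint $p_1'+\eta e_1'$ of $S_1'$ has $x-3y=10-\eta$, so it lies in $\Pi(t)$.

The resulting cap consists of $\Pi(t)$ and at most four triangles of area $O(\eta^2)$, and the claim follows from (8). For $T=0$ we use the mirror image of this construction. □

**Theorem 6.1** *Given pairwise disjoint segments and points with rational coordinates, and a rational number $V$, it is NP-hard to decide whether a convex region of area at most $V$ meets all of them.*

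**Proof:** We reduce from SUBSET SUM [GJ79]. Given positive integers $a_1,\dots,a_m$ and $b$, with $m\ge2$ and $b\le a:=\sum_ja_j$, we must decide whether some of the $a_j$ add up to $b$. Put

$$\varepsilon=\frac1{\kappa ma^2},\qquad\eta=1500\,a\varepsilon,$$

where $\kappa$ is a large absolute integer constant.

Consider the area-preserving affine map

$$\tau(X,Y)=(X+40,\ Y+6X+120).$$

It satisfies $\tau(p_0+te_0)=p_4+te_4$, and it increases all slopes $dY/dX$ by 6. It also preserves the parabola $Y=3X^2/40$, which passes through $p_0$ with tangent direction $e_0$. The instance consists of:

- the families $\tau^{j-1}\mathcal G(a_j\varepsilon)$ for $1\le j\le m$;
- the segments $H_j=\tau^j(p_0+[-\eta/5,\eta/5]e_0)$ for $0<j<m$;
- the points $H_0=p_0$ and $H_m=\tau^m(p_0+280\,b\varepsilon\,e_0)$.

These sets are pairwise disjoint, and their coordinates are rational of polynomial size.

It suffices to consider regions $K$ that are the hull of one point from each set. Write the point chosen in $H_j$ as $z_j=\tau^j(p_0+s_je_0)$. Then $s_0=0$, $s_m=280\,b\varepsilon$, and $|s_j|\le\eta/5$ for all $j$. Let $K_j$ be the hull of $z_{j-1}$, $z_j$ and the points chosen in the $j$-th family. It is the image under $\tau^{j-1}$ of a cap with $T=s_j-s_{j-1}$.

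In the coordinates $(X,Y)$, the two ends of a cap are within $O(\eta)$ of $(\pm20,30)$. The nine sets are within $O(\eta)$ of the triangle $2|X|-10\le Y\le26$. Thus a cap is bounded above by the chord between its ends, and below by a convex chain with slopes in $(-3,3)$. Since $\tau$ adds 6 to each slope, the lower chains of $K_1,\dots,K_m$ join into one convex chain, and so do their chords. Consequently

$$[K]=[co\{z_0,\dots,z_m\}]+\sum_{j=1}^m[K_j].$$

Expand the first term by the shoelace formula. For $0<j<m$, the tangent to the parabola at $\tau^jp_0$ is parallel to $\tau^{j+1}p_0-\tau^{j-1}p_0$, so there is no linear term in $s_j$. The quadratic terms are $\det(e_0,e_4)s_{j-1}s_j=3s_{j-1}s_j$. The first term is therefore $C_0+O(m\eta^2)$, where $C_0$ is its value for $s_1=\dots=s_{m-1}=0$. Put

$$C=C_0+635m+\tfrac{235}4\cdot280\,b\varepsilon.$$

Suppose that $\sum_j\chi_ja_j=b$ with $\chi_j\in\{0,1\}$. Take $s_j=280\varepsilon\sum_{i\le j}\chi_ia_i$. By part 2 of Lemma 6.1, some choice of the remaining points gives $[K]\le C+O(m\eta^2)$.

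Suppose instead that there is no such subset. By part 1 of Lemma 6.1, for every $K$ there are $\chi_j\in\{0,1\}$ with

$$\begin{aligned}[K]&\ge C+\tfrac14\sum_j|s_j-s_{j-1}-280\varepsilon\chi_ja_j|-O(m\eta^2)\\&\ge C+70\varepsilon\Big|b-\sum_j\chi_ja_j\Big|-O(m\eta^2)\ \ge\ C+70\varepsilon-O(m\eta^2).\end{aligned}$$

Since $m\eta^2=1500^2\varepsilon/\kappa$, both error terms are below $\varepsilon$ when $\kappa$ is large. The threshold $V=(C+35\varepsilon)/2$ separates the two cases. □

The next result shows that Theorem 3.2 cannot be carried over to the area.

**Corollary 6.1** *Consider the Euclidean Weber problem for a convex region of area at most $V$, with pairwise disjoint segments and points as demand sets. Unless $\mathrm{P}=\mathrm{NP}$, its optimal value cannot be computed to within $2^{-k}$ in time polynomial in $k$ and the input size.*

**Proof:** Take the instances above with unit weights. If the SUBSET SUM instance has a solution, the optimal value is zero.

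Otherwise, let $K$ be a feasible region of value $r\le1$. We may replace $K$ by the hull of its points closest to the demand sets, so that $\operatorname{per}(K)$ is polynomially bounded in $m$. The region $K+rD$ meets every demand set, so its area is at least $V+17\varepsilon$. By Steiner's formula, this area is at most $V+r\operatorname{per}(K)+\pi r^2$. Hence $r\ge\varepsilon/m^{O(1)}$, and polynomially many digits distinguish the two cases. □

**Remark 6.1** The reduction proves NP-hardness in the weak sense only. This agrees with the fully polynomial approximation scheme for the minimum area in [ABKS25].

## 7 Concluding remarks

In the plane, the convex theory of location with demand sets extends from points to regions of arbitrary shape, provided that size is measured by the perimeter. The classical equilibrium of forces is kept, and the circumradius of the force polygon becomes the price of the boundary. When size is measured by the area, even deciding whether the optimal value is zero is NP-hard.

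Two questions remain open. The first is whether the exact algorithm of Section 5.1 can be brought close to the running time of Section 5.2. The second is whether the Weber version of (4) admits a nearly linear algorithm of high precision. In that version the wedges depend on the unknown distances, so the tour cannot be set up in advance.
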